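# Nonconvex Classes with Fenchel Duality in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the complete lattice approach of Löhne and Tammer the dual objective may take nonconvex values, so convexity need not be the only source of strong duality. We determine the alternatives in finite dimensions, for a pointed ordering cone with nonempty interior and for everywhere defined maps whose values are a compact set plus the cone. We consider classes of such maps that contain the convex constants and are closed under sums, positive multiples and affine substitutions. Every equivalence relation on the normalized weights defines such a class with strong Fenchel duality, and every such class with strong duality lies in one of these. Equality of weights gives the convex maps. With two or more objectives there is at least a continuum of maximal classes. With exactly two, they correspond bijectively to the regular open subsets of an interval. We also characterize the maps with proper values that are in strong duality with every convex map.

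## 1 Introduction

In scalar optimization Fenchel's duality theorem has a simple converse. A finite function that has no duality gap against the indicator function of any point equals its biconjugate, and so it is convex. Thus there is only one maximal class of finite functions to which the theorem applies. There are several reasons to ask for the corresponding statement in vector optimization:

- A converse shows whether convexity belongs to the duality theorem or only to its proof.
- Nonconvex efficient frontiers occur as soon as a model contains discrete alternatives.
- Models are assembled by adding, scaling and substituting variables, so a useful hypothesis has to survive these operations.

Three lines of earlier work bear on this question.

The first is the theory of Löhne and Tammer [7], continued in [5, 6]. Its image space is a complete lattice of sets which need not be convex, and conjugates are taken with respect to a fixed interior point $c$ of the ordering cone. The dual problem makes sense for arbitrary maps. Strong duality is proved for convex maps, by means of support functions.

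In the second line a weight vector is part of the dual variable, see Hamel [3], Hamel and Löhne [4], Schrage [12], and Nam, Sandine, Thieu and Yen [9]. These conjugates depend only on the closed convex hull of the graph. Hence they recover only convex maps, as in the scalar case.

A third line treats nonconvex problems by nonlinear scalarization, see Pascoletti and Serafini [10] and Gerth and Weidner [2]. We use their functional throughout. It is not additive, and its convexity along two maps does not imply its convexity along their sum. This is the main difficulty in what follows.

We ask for all classes of maps in which the duality theorem of [7] holds. We consider everywhere defined maps whose values are a compact set plus the cone. A class has to contain the convex constants and be closed under sums, positive multiples and affine substitutions. The idea of classifying the classes on which a separation theorem holds is borrowed from the work of Danilov and Koshevoy [1] on discrete convexity. We know of no earlier result of this kind in vector optimization.

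The answer rests on a rigidity property: in such a class the nonconvex parts of a frontier can only be shifted along $c$ as the decision variable changes. Consequently, any two weights that are normal to the same nonconvex part give weighted sums that differ by a constant, and this holds for *every* member of the class. We show that there is no further obstruction. The classes are therefore described by equivalence relations on the set of weights, with convexity as one extreme case.

Section 2 expresses the dual pair by scalar functions. Section 3 contains the direct converse of the duality theorem, which has exactly one family of exceptions. The rigidity property is proved in Section 4 and the classification in Section 5. In Section 6 we construct a continuum of maximal classes, and in Section 7 we list all maximal classes for two objectives. For more objectives we give only a sufficient condition for an equivalence relation to define a maximal class.

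## 2 Preliminaries

Let $q\ge2$, let $C\subseteq\mathbb R^q$ be a pointed closed convex cone, and fix $c\in\operatorname{int}C$. Let $\mathcal F$ be the family of sets $S\subseteq\mathbb R^q$ with $S=\operatorname{cl}(S+C)$, ordered by $\supseteq$ and equipped with $S\oplus T=\operatorname{cl}(S+T)$. Infima are closed unions and suprema are intersections. By [7, Proposition 3.3], $\mathcal F$ is isomorphic to the lattice $\mathcal I$ of self-infimal sets, so all results below can be read in $\mathcal I$. We call $S$ *proper* if $\emptyset\ne S\ne\mathbb R^q$.

For $f:\mathbb R^n\to\mathcal F$, $g:\mathbb R^m\to\mathcal F$ and a linear map $A:\mathbb R^n\to\mathbb R^m$, the primal and dual values of [7] are

$$\bar p=\inf_x\big(f(x)\oplus g(Ax)\big),\qquad \bar d_c=\sup_{u\in\mathbb R^m}\Big(\inf_x\big(f(x)-\langle u,Ax\rangle c\big)\oplus\inf_v\big(g(v)+\langle u,v\rangle c\big)\Big).$$

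*Strong duality* means $\bar p=\bar d_c$. By [7, Theorem 5.2] it holds if $f$ and $g$ are convex, that is, have convex graphs, and $0\in\operatorname{ri}(\operatorname{dom}g-A\operatorname{dom}f)$.

Put $Z=c^\perp$. For each element $c^*$ of $B_c=\{c^*\in-C^\circ\mid\langle c^*,c\rangle=1\}$ there is a unique $w\in Z$ with

$$\langle c^*,z+tc\rangle=t-\langle w,z\rangle\qquad(z\in Z,\ t\in\mathbb R).$$

These *weights* $w$ form an affine copy $W$ of $B_c$. It is compact and convex, with nonempty interior in $Z$. Let $\sigma$ be its support function and $\lambda=\max_{w\in W}|w|$.

The *height* of $S\in\mathcal F$ is the function $a(z)=\inf\{t\mid z+tc\in S\}$ on $Z$, compare [2, 10]. It determines $S$, and the height of $C$ is $\sigma$. If $S$ is proper, then $a$ is finite and $a(z+\zeta)\le a(z)+\sigma(\zeta)$. So $a$ is $\lambda$-Lipschitz and its gradients lie in $W$. Infima and suprema act pointwise on heights, and $\oplus$ becomes the infimal convolution $\square$.

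We write $\varphi(x,\cdot)$ for the height of $f(x)$. If $\Phi(x,v,\cdot)$ is the height of $f(x)\oplus g(v)$, then the heights of $\bar p$ and $\bar d_c$ at $z$ are

$$\inf_x\Phi(x,Ax,z)\qquad\text{and}\qquad\sup_u\inf_{x,v}\big(\Phi(x,v,z)+\langle u,v-Ax\rangle\big).\tag{1}$$

A map $f$ with proper values is convex if and only if $\varphi$ is jointly convex. We call $f$ *vertically convex* if $\varphi(\cdot,z)$ is convex for every $z$.

**Proposition 2.1** *Let $f$ and $g$ have proper values.*

(i) *If $(x,v)\mapsto f(x)\oplus g(v)$ is vertically convex, then strong duality holds for every $A$.*

(ii) *If for every $v_0$ strong duality holds for the constant map $C$, the map $g(v_0+\cdot)$ and $A=0$, then $g$ is vertically convex.*

**Proof.** (i) The function $h(e)=\inf_x\Phi(x,Ax+e,z)$ is convex and nowhere $+\infty$. Either $h(0)=-\infty$, or $h$ has a subgradient at $0$. In both cases the numbers in (1) agree.

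(ii) Let $\gamma$ be the height of $g$. The numbers in (1) are the values at $v_0$ of $\gamma(\cdot,z)$ and of its biconjugate. $\square$

Let $\mathcal F_0$ consist of the sets $K+C$ with $K$ nonempty and compact. It is closed under convex hulls and sums, and in $\mathcal F_0$ we have $S\oplus T=S+T$. Thus infimal convolutions of its heights are attained.

If $S\in\mathcal F_0$ has height $a$, then $\operatorname{co}S$ has as its height the convex envelope $\hat a$ of $a$. We call $a-\hat a$ the *defect*, and the connected components of the open set $\{a>\hat a\}$ the *dents* of $a$. The envelope of $a_1\square a_2$ is $\hat a_1\square\hat a_2$. Envelopes of functions of $(x,z)$ are always taken in $z$ alone.

For $f:\mathbb R^n\to\mathcal F_0$ the *weighted sums*

$$\ell_f(x,w)=\min\{t-\langle w,z\rangle\mid z+tc\in f(x)\}\qquad(w\in W)$$

are concave and Lipschitz in $w$ and additive in $f$. Moreover,

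$$\ell_f(x,w)=\min_z\big(\hat\varphi(x,z)-\langle w,z\rangle\big),\qquad\hat\varphi(x,z)=\max_{w\in W}\big(\ell_f(x,w)+\langle w,z\rangle\big).\tag{2}$$

Finally, we round off corners with the convex set $P=\{\zeta+\frac12|\zeta|^2c\mid\zeta\in Z,\ |\zeta|\le2\lambda\}+C$. For $S\in\mathcal F_0$ and $\varepsilon>0$, the height of $S\oplus\varepsilon P$ is the Moreau envelope [8]

$$a^\varepsilon(z)=\min_{\zeta\in Z}\Big(a(z-\zeta)+\frac{|\zeta|^2}{2\varepsilon}\Big).$$

We call such functions *rounded heights*. They converge uniformly to $a$ as $\varepsilon\to0$. The convex envelope of $a^\varepsilon$ is $(\hat a)^\varepsilon$, which is differentiable. Since $a^\varepsilon-|\cdot|^2/(2\varepsilon)$ is concave, $a^\varepsilon$ has a Fréchet supergradient everywhere. It is therefore differentiable wherever it has a Fréchet subgradient.

## 3 Fenchel duality with all convex partners

We first ask which maps can replace $f$ in the theorem of [7] when $g$ remains an arbitrary convex map.

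**Theorem 3.1** *Let $f:\mathbb R^n\to\mathcal F$ have proper values and let $A$ be the identity. The following are equivalent:*

(i) *Strong duality holds for every convex $g$ with nonempty domain.*

(ii) *Strong duality holds whenever $g(x)=Mx+C$ with $M$ linear, and whenever $g$ equals $C$ at one point and $\emptyset$ elsewhere.*

(iii) *The map $f$ is convex, or $f(x)=S+\langle u,x\rangle c$ for some $S\in\mathcal F$ and $u\in\mathbb R^n$.*

**Proof.** Clearly (i) implies (ii). If $f$ is convex, (i) follows from [7, Theorem 5.2]. If $f(x)=S+\langle u,x\rangle c$, the dual objective at $u$ equals $\bar p$. So (iii) implies (i).

Assume (ii). The partners with a one-point domain show, by (1), that each $\varphi(\cdot,z)$ is convex. Put

$$L(u,z)=\inf_x\big(\varphi(x,z)-\langle u,x\rangle\big).$$

Since heights are $\lambda$-Lipschitz, the nonempty convex set $U=\{u\mid L(u,z)>-\infty\}$ does not depend on $z$. By biconjugation,

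$$\varphi(x,z)=\sup_{u\in\operatorname{ri}U}\big(\langle u,x\rangle+L(u,z)\big).$$

If $U$ is a single point, $f$ has the second form in (iii). Otherwise we show that $L(u_0,\cdot)$ is convex for every $u_0\in\operatorname{ri}U$, which makes $\varphi$ jointly convex.

Choose $e\ne0$ with $u_0\pm e\in U$. Fix $z,\zeta\in Z$, put $\kappa=\lambda|\zeta|$, and for small $\delta>0$ take

$$g(x)=-\langle u_0,x\rangle c-\delta\langle e,x\rangle\zeta+C.$$

The primal height at $z$ is

$$\inf_x\big(\varphi(x,z+\delta\langle e,x\rangle\zeta)-\langle u_0,x\rangle\big)\ \ge\ \min_\pm L(u_0\pm\delta\kappa e,z).$$

The height of the dual objective at $u$ is

$$\inf_v\big(L(u,z+\delta\langle e,v\rangle\zeta)+\langle u-u_0,v\rangle\big).$$

This is $-\infty$ unless $\langle u-u_0,v\rangle\ge-\delta\kappa|\langle e,v\rangle|$ for all $v$, that is, unless $u=u_0+\delta se$ with $|s|\le\kappa$. Testing with $v$ and $-v$, where $\delta\langle e,v\rangle=1$, bounds the dual height by

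$$\max_{|s|\le\kappa}\tfrac12\big(L(u_0+\delta se,z+\zeta)+L(u_0+\delta se,z-\zeta)\big).$$

In its first argument $L$ is finite and concave on $[u_0-e,u_0+e]$. Hence strong duality and $\delta\to0$ give $2L(u_0,z)\le L(u_0,z+\zeta)+L(u_0,z-\zeta)$. Being continuous, $L(u_0,\cdot)$ is convex. $\square$

So substantially different theories can arise only if the partners are restricted too.

## 4 Duality classes and rigidity of dents

**Definition 4.1** *A set $\mathcal K$ of maps $f:\mathbb R^n\to\mathcal F_0$, where $n$ may vary, is a* duality class *if:*

(K1) *$\mathcal K$ contains all constant maps with a convex value in $\mathcal F_0$;*

(K2) *$\mathcal K$ is closed under $\oplus$, positive multiples, and composition with affine maps;*

(K3) *strong duality holds for all $f,g\in\mathcal K$ and all linear $A$.*

**Proposition 4.2** *Under* (K1) *and* (K2)*, condition* (K3) *holds if and only if all members of $\mathcal K$ are vertically convex.*

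**Proof.** If $f,g\in\mathcal K$, then $(x,v)\mapsto f(x)\oplus g(v)$ belongs to $\mathcal K$. Apply Proposition 2.1. $\square$

This condition concerns all sums of members, and it is much stronger than it looks. We begin with one dimension. In the next lemma, envelopes, defects and dents refer to the variable $s\in[0,1]$.

**Lemma 4.3** *Let $\psi:\mathbb R^n\times[0,1]\to\mathbb R$ be Lipschitz in $s$, uniformly in $x$. Suppose that*

$$x\mapsto\min_{\alpha\le s\le\beta}\big(\psi(x,s)-rs\big)\tag{3}$$

*is convex whenever $0\le\alpha\le\beta\le1$ and $r\in\mathbb R$. Then the defect of $\psi(x,\cdot)$ does not depend on $x$, and $\psi(x',\cdot)-\psi(x,\cdot)$ is constant on each dent.*

**Proof.** (i) Assume first that $\nabla_x\psi$ exists and is continuous. Fix $x$ and write $a=\psi(x,\cdot)$ and $u=\nabla_x\psi(x,\cdot)$. Call $[\alpha,\beta]$, with $\alpha<\beta$, a *chord* if on this interval $a$ lies on or above its linear interpolant.

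For a chord we have $u(\alpha)=u(\beta)$. Indeed, let $r$ be the slope of the interpolant. At $x$ the minimum in (3) is attained at both ends. So every subgradient of (3) at $x$ is a subgradient of both $\psi(\cdot,\alpha)$ and $\psi(\cdot,\beta)$.

Let $(p,p')$ be a dent. On $[p,p']$ the envelope $\hat a$ is the linear interpolant of $a$. Let $a$ be differentiable at $s\in(p,p')$. The tangent at $s$ is strictly greater than $a$ at $p$ or at $p'$, say at $p'$. Then $(a(\beta)-a(s))/(\beta-s)$ attains its minimum over $\beta\in(s,p']$, and this yields a chord $[s,\beta]$.

By compactness there is a longest chord $[\alpha,\beta]\subseteq[p,p']$ with $u(\alpha)=u(\beta)=u(s)$. Its line minorizes $a$ on $[p,p']$. For if $a$ fell below the line to the right of $\beta$, minimizing the difference quotient from $\alpha$ over $[\beta,p']$ would give a longer chord starting at $\alpha$. The left side is symmetric. Hence the line minorizes $\hat a$ on $[p,p']$, which forces $a(\alpha)=\hat a(\alpha)$ and so $\alpha=p$. Thus $u(s)=u(p)$. By continuity, $u$ is constant on $[p,p']$.

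(ii) Let $b=\psi-\hat\psi$. If $s=\mu p+(1-\mu)p'$ lies in the above dent, then

$$b(x',s)\ge\psi(x',s)-\mu\psi(x',p)-(1-\mu)\psi(x',p'),$$

with equality at $x'=x$. By (i), the right side has gradient zero there. If instead $b(x,s)=0$, then $x$ minimizes $b(\cdot,s)$. So the locally Lipschitz function $b(\cdot,s)$ has gradient zero wherever it is differentiable, and it is constant. The dents are thus independent of $x$. The second assertion follows from (i) by integration in $x$.

(iii) In general, $\psi(\cdot,s)$ is convex by (3) with $\alpha=\beta$. The functions

$$\psi_\tau(x,s)=\min_{x'}\Big(\psi(x',s)+\frac{|x-x'|^2}{2\tau}\Big)$$

inherit the hypotheses, because the two minimizations commute. They are convex and differentiable in $x$, and $\nabla_x\psi_\tau$ is jointly continuous by [11, Theorem 25.7]. As $\tau\to0$, we have $\psi_\tau(x,\cdot)\to\psi(x,\cdot)$ uniformly. So the defects converge uniformly, and a compact interval in a dent of $\psi$ lies in a dent of $\psi_\tau$ for small $\tau$. Both assertions pass to the limit. $\square$

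**Theorem 4.4** *Let $f$ belong to a duality class. Then $\varphi(x',\cdot)-\varphi(x,\cdot)$ is constant on each dent of $\varphi(x,\cdot)$, for all $x,x'$. The defect $\varphi-\hat\varphi$ does not depend on $x$.*

**Proof.** For $z,\zeta\in Z$, Lemma 4.3 applies to $\psi(x,s)=\varphi(x,z+s\zeta)$. Indeed, (3) is the height at $z$ of the sum of $f$ and the convex constant $\{-s\zeta-rsc\mid\alpha\le s\le\beta\}+C$. It is convex by Proposition 4.2.

Put $a=\varphi(x,\cdot)$ and $D=\varphi(x',\cdot)-a$, and let $\Omega$ be a dent of $a$. Suppose that $a$ and $D$ are differentiable at $z\in\Omega$. The tangent plane at $z$ does not minorize $a$, so

$$a(z+\zeta)<a(z)+\langle\nabla a(z),\zeta\rangle$$

for a nonempty open set of vectors $\zeta$. For each of them, all small $s>0$ lie in one dent of $s\mapsto a(z+s\zeta)$. Lemma 4.3 gives $\langle\nabla D(z),\zeta\rangle=0$, and hence $\nabla D(z)=0$. By Rademacher's theorem, the Lipschitz function $D$ is constant on $\Omega$.

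Now let $z\in\Omega$ be arbitrary. Write $z+\hat a(z)c$ as a convex combination, with positive coefficients, of points $z_i+t_ic\in f(x)$. An affine function supporting $\hat a$ at $z$ then equals $a$ at each $z_i$, and it equals $\hat a$ on their convex hull. In particular $z_i\notin\Omega$.

Let $z_i'$ be the first point of the segment $[z,z_i]$ outside $\Omega$. Then $a(z_i')=\hat a(z_i')$ and $D(z_i')=D(z)$. Also $z$ is a convex combination $\sum\mu_iz_i'$. Therefore

$$\hat\varphi(x',z)\le\sum\mu_i\varphi(x',z_i')=\hat a(z)+D(z).$$

So the defect at $(x',z)$ is at least that at $(x,z)$. Outside the dents of $a$ this is trivial. Interchanging $x$ and $x'$ gives equality. $\square$

**Remark 4.5** Condition (K1) cannot be omitted. Let $q=3$ and $W=[-1,1]^2$. The maps with heights $\psi(x,z_1)+a(z_2)$, where $\psi$ is convex, satisfy (K2) and (K3). For $\psi=|z_1-x|$ and nonconvex $a$, the first assertion of Theorem 4.4 fails.

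## 5 Classification of duality classes

Let $a$ be a rounded height. The *slopes* of a dent of $a$ are the gradients of $\hat a$ at points of the dent, together with those of $a$ where they exist. Slopes are weights. Given an equivalence relation $\sim$ on $W$, we call $a$ *adapted* if any two slopes of the same dent are equivalent.

**Definition 5.1** *Let $\mathcal K_\sim$ be the set of all maps $f:\mathbb R^n\to\mathcal F_0$ with the following properties:*

(a) *each $\ell_f(\cdot,w)$ is convex, and $\ell_f(\cdot,w)-\ell_f(\cdot,w')$ is constant whenever $w\sim w'$;*

(b) *for every $\varepsilon>0$, the defect of $\varphi^\varepsilon(x,\cdot)$ does not depend on $x$;*

(c) *for every $\varepsilon>0$ and every $x$, the rounded height $\varphi^\varepsilon(x,\cdot)$ is adapted.*

If $\sim$ is equality, (c) says that the defect has gradient zero almost everywhere. It is then constant, hence zero. So in this case $\mathcal K_\sim$ consists of the convex maps. If all weights are equivalent, then by (2) it consists of the maps $S+h(x)c$, with $S\in\mathcal F_0$ arbitrary and $h$ a finite convex function.

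We have to show that these properties survive addition. The following lemma says that dents with inequivalent slopes do not interact.

**Lemma 5.2** *Let $a_1,a_2$ be adapted rounded heights and let $a=a_1\square a_2$.*

(i) *If $z=z_1+z_2$ and $a(z)=a_1(z_1)+a_2(z_2)$, then $\nabla\hat a_i(z_i)\sim\nabla\hat a(z)$ for $i=1,2$.*

(ii) *The rounded height $a$ is adapted.*

**Proof.** (i) Let $E$ be the equivalence class of $\nabla\hat a(z)$. Call a dent of $a_i$ *retained* if its slopes lie in $E$. Define $\tilde a_i=a_i$ on the retained dents and $\tilde a_i=\hat a_i$ elsewhere. Inside a dent, $\tilde a_i$ agrees locally with $a_i$ or with $\hat a_i$. At all other points equality holds in $\hat a_i\le\tilde a_i\le a_i$. Hence $\tilde a_i$ is continuous and has a Fréchet supergradient everywhere.

Consider the problem

$$\min\{\tilde a_1(\zeta_1)+\tilde a_2(\zeta_2)\mid\zeta_1+\zeta_2=z\}.\tag{4}$$

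It is coercive, since $\hat a_i-\sigma$ is bounded and $W$ has interior points. Let $(\zeta_1,\zeta_2)$ be any solution. By minimality, a supergradient of either summand is a Fréchet subgradient of the other. So both summands are differentiable there, with a common gradient $w$.

If $\zeta_i$ lies in a retained dent, then both $w$ and $\nabla\hat a_i(\zeta_i)$ lie in $E$. Otherwise the nonnegative function $\tilde a_i-\hat a_i$ vanishes at $\zeta_i$, so $w=\nabla\hat a_i(\zeta_i)$. If the latter case occurs for both indices, then $w$ is a subgradient of $\hat a_1\square\hat a_2$ at $z$, so $w=\nabla\hat a(z)$. In all cases,

$$\nabla\hat a_1(\zeta_1)\in E\qquad\text{and}\qquad\nabla\hat a_2(\zeta_2)\in E.\tag{5}$$

In particular, any dent containing $\zeta_i$ is retained, so $\tilde a_i(\zeta_i)=a_i(\zeta_i)$. The value of (4) is therefore $a(z)$. Since $\tilde a_i\le a_i$, the pair $(z_1,z_2)$ solves (4), and (5) applies to it.

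(ii) Let $a$ be differentiable at $z$, and choose $z_1,z_2$ as in (i). Then $\nabla a(z)$ is a Fréchet subgradient of $a_1$ at $z_1$. Thus

$$\nabla a(z)=\nabla a_1(z_1)\sim\nabla\hat a_1(z_1)\sim\nabla\hat a(z),$$

where the first equivalence is an equality if $z_1$ lies in no dent.

It remains to show that the class of $\nabla\hat a$ is locally constant on the dents of $a$. Otherwise there are $z$ in a dent and $z^j\to z$ with $\nabla\hat a(z^j)\not\sim\nabla\hat a(z)$. Choose decompositions $z^j=\zeta_1^j+\zeta_2^j$ that are optimal for $\hat a_1\square\hat a_2$. By coercivity, a subsequence converges to an optimal decomposition $z=\zeta_1+\zeta_2$. Since $a(z)>\hat a(z)$, some $\zeta_i$ lies in a dent of $a_i$. Far along the subsequence $\zeta_i^j$ lies in the same dent, so

$$\nabla\hat a(z^j)=\nabla\hat a_i(\zeta_i^j)\sim\nabla\hat a_i(\zeta_i)=\nabla\hat a(z).$$

This is a contradiction. $\square$

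**Proposition 5.3** *If $f_1,f_2\in\mathcal K_\sim$, then $F(x_1,x_2)=f_1(x_1)\oplus f_2(x_2)$ belongs to $\mathcal K_\sim$.*

**Proof.** Property (a) is additive. Fix $\varepsilon>0$, and let $\varphi_i$ and $\ell_i$ be the height and the weighted sums of $f_i\oplus\varepsilon P$. The $\ell_i$ still satisfy (a). The height of $F\oplus2\varepsilon P$ at $x=(x_1,x_2)$ is

$$\Phi(x,\cdot)=\varphi_1(x_1,\cdot)\,\square\,\varphi_2(x_2,\cdot).$$

So (c) follows from Lemma 5.2 (ii).

We prove (b). The convex functions $\ell_i(\cdot,w)$, $w\in W$, are pointwise bounded, and hence locally equi-Lipschitz [11, Theorem 10.6]. By (2) and (b), the same is true of the functions $\varphi_i(\cdot,z)$, $z\in Z$. So $\Phi(\cdot,z)$ is locally Lipschitz. Also, $\hat\varphi_i$ and $\hat\Phi$ are jointly convex by (2).

Fix $z$ and a point $x$ where $\Phi(\cdot,z)$ and $\hat\Phi(\cdot,z)$ are differentiable. Put $u=(u_1,u_2)=\nabla_x\Phi(x,z)$ and $w=\nabla_z\hat\Phi(x,z)$. Choose a decomposition $z=z_1+z_2$ that attains $\Phi(x,z)$. Then

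$$\Phi(x',z)\le\varphi_1(x_1',z_1)+\varphi_2(x_2',z_2),$$

with equality at $x'=x$. By (b), $\varphi_i(\cdot,z_i)$ differs by a constant from the convex function $\hat\varphi_i(\cdot,z_i)$. So $u_i$ is a subgradient of the latter at $x_i$.

By the chain rule [11, Theorem 23.9], $u_i$ extends to a subgradient $(u_i,w_i)$ of $\hat\varphi_i$ at $(x_i,z_i)$. Necessarily $w_i=\nabla_z\hat\varphi_i(x_i,z_i)$. Now (2) gives

$$\ell_i(x_i',w_i)\ge\ell_i(x_i,w_i)+\langle u_i,x_i'-x_i\rangle\qquad\text{for all }x_i'.$$

By Lemma 5.2 (i) we have $w_i\sim w$, so (a) allows us to replace $w_i$ by $w$. Adding the two inequalities, we obtain

$$\hat\Phi(x',z)\ge\ell_1(x_1',w)+\ell_2(x_2',w)+\langle w,z\rangle\ge\hat\Phi(x,z)+\langle u,x'-x\rangle.$$

Thus $\nabla_x\hat\Phi(x,z)=u$. The locally Lipschitz function $\Phi(\cdot,z)-\hat\Phi(\cdot,z)$ has gradient zero almost everywhere, so it is constant. $\square$

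We can now prove the main result.

**Theorem 5.4** *For every equivalence relation $\sim$ on $W$, the set $\mathcal K_\sim$ is a duality class. Conversely, every duality class $\mathcal K$ is contained in $\mathcal K_\sim$ for the closed equivalence relation*

$$w\sim w'\quad:\Longleftrightarrow\quad\ell_g(\cdot,w)-\ell_g(\cdot,w')\ \text{ is constant for all }g\in\mathcal K.\tag{6}$$

**Proof.** (i) The set $\mathcal K_\sim$ clearly contains the convex constants and is closed under affine substitutions. It is closed under positive multiples, since $\alpha f\oplus\varepsilon P=\alpha(f\oplus(\varepsilon/\alpha)P)$ and dilations preserve slopes. Closure under $\oplus$ follows from Proposition 5.3 with $x_1=x_2$.

For $f\in\mathcal K_\sim$, the functions $\varphi^\varepsilon(\cdot,z)$ are convex by (a), (b) and (2). Letting $\varepsilon\to0$ shows that $f$ is vertically convex. Proposition 4.2 gives (K3).

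(ii) Let $f$ belong to a duality class $\mathcal K$. The relation (6) is closed, since weighted sums are continuous in $w$.

Add to $f$ the convex constant $\{-\zeta-\langle w,\zeta\rangle c\mid\zeta\in Z,\ |\zeta|\le R\}+C$. The height of the sum at $0$ is $\min_{|\zeta|\le R}(\varphi(x,\zeta)-\langle w,\zeta\rangle)$. It is convex in $x$ and tends to $\ell_f(x,w)$ as $R\to\infty$. Together with (6) this proves (a). Property (b) is Theorem 4.4 for $f\oplus\varepsilon P$.

For (c), let $a$ be the height of $S=f(x_0)\oplus\varepsilon P$. Let $w,w'$ be slopes of one dent of $a$, taken at points $z,z'$. Fix $g\in\mathcal K$ and two arguments $x,x'$ of $g$. For $t>0$ the map $S\oplus tg$ belongs to $\mathcal K$. Denote its height by $e_t$. If $g(x)=K+C$ with $K$ compact, then

$$e_t(x,z)=\min_{\zeta+sc\in K}\big(a(z-t\zeta)+ts\big)=a(z)+t\,\ell_g(x,\nabla a(z))+o(t),\tag{7}$$

where the expansion holds whenever $\nabla a(z)$ exists. The same expansion holds for $\hat e_t$, with $\hat a$ in place of $a$.

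As $t\to0$, the defect of $e_t(x,\cdot)$ tends uniformly to that of $a$. A path from $z$ to $z'$ in the dent of $a$ therefore lies in a dent of $e_t(x,\cdot)$ for small $t$. By Theorem 4.4, the functions $e_t(x',\cdot)-e_t(x,\cdot)$ and $\hat e_t(x',\cdot)-\hat e_t(x,\cdot)$ coincide and have equal values at $z$ and $z'$. Dividing by $t$ and using (7), we get

$$\ell_g(x',w)-\ell_g(x,w)=\ell_g(x',w')-\ell_g(x,w').$$

Hence $w\sim w'$. $\square$

**Corollary 5.5** *A duality class that contains the map $x\mapsto x+C$ on $\mathbb R^q$ consists of convex maps.*

**Proof.** The weighted sums of this map are the distinct linear functionals in $B_c$. So (6) is equality. $\square$

**Remark 5.6** Convex constraints may be added. Restrict $f,g\in\mathcal K_\sim$ to convex domains with $0\in\operatorname{ri}(\operatorname{dom}g-A\operatorname{dom}f)$. The function $h$ in the proof of Proposition 2.1 is still convex, and $0\in\operatorname{ri}\operatorname{dom}h$. So strong duality still holds.

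## 6 Maximal duality classes

By Theorem 5.4, every duality class that is maximal under inclusion has the form $\mathcal K_\sim$. Two kinds of test maps help us to recover the relation from the class.

**Lemma 6.1** (i) *For every $C^2$ function $\theta$ on $Z$ there is a map that belongs to $\mathcal K_\sim$ if and only if $\theta$ is constant on each equivalence class.*

(ii) *For every closed ball $V\subseteq W$ of positive radius there is a constant map that belongs to $\mathcal K_\sim$ if and only if $V$ lies in one equivalence class.*

**Proof.** (i) For small $\delta>0$, the function $\ell(x,w)=x^2-|w|^2+\delta\,\theta(w)\sin x$ is convex in $x\in\mathbb R$ and concave in $w\in W$. Put

$$g(x)=\operatorname{co}\big\{-\nabla_w\ell(x,w)+\big(\ell(x,w)-\langle w,\nabla_w\ell(x,w)\rangle\big)c\ \big|\ w\in W\big\}+C.$$

A differentiable concave function is the minimum of its tangent planes, so $\ell_g=\ell$. The values of $g$ are convex, so only condition (a) is at issue.

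(ii) Subtracting a linear function from the heights translates $W$ and all slopes, and it only translates the dents of rounded heights. So we may assume $V=\{|w|\le\eta\}$, which gives $\sigma\ge\eta|\cdot|$. Let $a$ be the height of

$$\{z+\eta(1-|z|)c\mid z\in Z,\ |z|\le1\}+C.$$

Then $a\ge0$, and $a(z)=\eta(1-|z|)$ on the unit ball. The envelope of $a^\varepsilon$ at $z$ is $\min_{|z'|\le1}\sigma^\varepsilon(z-z')$.

The function $\sigma^\varepsilon$ is nondecreasing on rays from $0$. For $|z|\ge1$ the minimum is therefore attained on the unit sphere, and it equals $a^\varepsilon(z)$. For $|z|<1$ the envelope is zero, while $a^\varepsilon(z)=H(1-|z|)$ with $H(0)=0$ and $H'(r)=\min\{\eta,r/\varepsilon\}$. So there is exactly one dent. Its slopes lie in $V$, and they fill $V$ when $\varepsilon\eta<1$. $\square$

**Proposition 6.2** *Let $\sim$ be a closed equivalence relation on $W$ such that*

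(i) *each equivalence class with more than one point is the closure of a connected open subset of $Z$;*

(ii) *any two inequivalent weights are separated by a $C^2$ function that is constant on each equivalence class.*

*Then $\mathcal K_\sim$ is a maximal duality class. Different relations of this kind give different duality classes.*

**Proof.** Let $\mathcal K_\sim\subseteq\mathcal K_\approx$ with $\approx$ closed. By (ii) and Lemma 6.1 (i), $w\approx w'$ implies $w\sim w'$. By Lemma 6.1 (ii), each ball inside a class of $\sim$ lies in a class of $\approx$. Using (i), connectedness and the closedness of $\approx$, we see that $w\sim w'$ implies $w\approx w'$. So the relations agree, and Theorem 5.4 gives both assertions. $\square$

**Corollary 6.3** *The convex maps with values in $\mathcal F_0$ form a maximal duality class. So do the maps $S+h(x)c$ with $S\in\mathcal F_0$ and $h$ finite and convex. There is at least a continuum of further maximal duality classes.*

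**Proof.** Apply Proposition 6.2 to equality, to the relation with the single class $W$, and to the relations whose only nontrivial class is a closed ball in $\operatorname{int}W$. $\square$

## 7 Bicriteria optimization

Now let $q=2$, so that $W$ is a compact interval of the line $Z$. Let $N\subseteq W$ be *regular open*, that is, $N=\operatorname{int}\operatorname{cl}N$ in $Z$. The closures of its components are pairwise disjoint. Together with the remaining single points, they are the classes of a closed equivalence relation $\sim_N$. We write $\mathcal K_N$ for the corresponding duality class.

**Lemma 7.1** *For $q=2$, the slopes of a dent of a rounded height form an interval of positive length.*

**Proof.** By the convex combination used in Theorem 4.4, the dent is a bounded interval $(p,p')$, on which $\hat a$ has a constant slope $s$. At $p$ and $p'$ the differentiable function $\hat a$ touches $a$ from below, so $a'(p)=a'(p')=s$.

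Let $z$ be in the dent and $s<w<a'(z)$. Then $\zeta\mapsto a(\zeta)-w\zeta$ attains its minimum over $[p,z]$ at an interior point. There $a$ is differentiable with derivative $w$. If $a'(z)<w<s$, use $[z,p']$ instead. So the slopes form an interval. It is not a single point, since $a\ne\hat a$ on the dent. $\square$

**Theorem 7.2** *For $q=2$, the assignment $N\mapsto\mathcal K_N$ is a bijection from the regular open subsets of the interval $W$ onto the maximal duality classes.*

**Proof.** Let $w<w'$ be inequivalent under $\sim_N$. Then $(w,w')\not\subseteq\operatorname{cl}N$, since otherwise this interval would lie in one component of $N$. A smooth step function that increases only within $(w,w')\setminus\operatorname{cl}N$ separates $w$ from $w'$ and is constant on each class. By Proposition 6.2, the classes $\mathcal K_N$ are maximal and distinct.

Conversely, let $\mathcal K$ be a duality class with relation (6). Let $N_0$ be the union of the interiors of its equivalence classes, and put $N=\operatorname{int}\operatorname{cl}N_0$. We show that every $f\in\mathcal K$ belongs to $\mathcal K_N$.

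The function $\ell_f(x',\cdot)-\ell_f(x,\cdot)$ is a difference of Lipschitz concave functions. Its right derivative is right-continuous and vanishes on $N_0$, hence on $N$. So the function is constant on the closure of each component of $N$. This gives (a) for $\sim_N$. Condition (b) does not involve the relation.

By Theorem 5.4 and Lemma 7.1, the slopes of a dent of $\varphi^\varepsilon(x,\cdot)$ form an interval of positive length whose interior lies in $N_0$. They therefore lie in the closure of one component of $N$. This gives (c). $\square$

The convex theory corresponds to $N=\emptyset$. We close with an intermediate case.

**Example 7.3** Let $C=\mathbb R^2_+$ and $c=(1,1)$. Parametrize $B_c$ by $(\mu,1-\mu)$ with $0\le\mu\le1$, and let $N$ correspond to $\frac12<\mu<1$. Consider

$$S=\big(\operatorname{co}\{(0,3),(1,2)\}\cup\{(1,0)\}\big)+C,\qquad g(x)=|x|\operatorname{co}\{(1,1),(2,0)\}+C.$$

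A gradient of a rounded height of $S$, taken inside a dent, is a local normal of $S$ at a point where it does not support $S$. All such normals have $\mu\ge\frac12$. By Lemma 7.1 the same then holds for all slopes, so the constant $S$ belongs to $\mathcal K_N$. The convex map $g$ has the weighted sums $|x|\min\{1,2\mu\}$, so it belongs to $\mathcal K_N$ as well.

The map $S\oplus g$ has nonconvex values and is not a fixed set shifted along $c$. Nevertheless, strong duality holds for all problems built from $S$, $g$ and convex constants by sums, positive multiples and affine substitutions.

Now replace $g$ by its mirror image $\tilde g(x)=|x|\operatorname{co}\{(1,1),(0,2)\}+C$, which is also convex. The least $t$ with $(0,3)+tc\in S\oplus\tilde g(x)$ is

$$\min\big\{|x|,\ \max\{1,|x|-1\}\big\}.$$

At $x=1$ this function has the value $1$, and its biconjugate has the value $\frac12$. For the constant map $C$, the map $v\mapsto S\oplus\tilde g(1+v)$ and $A=0$, the point $(\frac12,\frac72)$ therefore lies in $\bar d_c$ but not in $\bar p$.
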